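# Robust Conjugate Duality under a Translate Condition: A Sharp Probability Bound with Application to Data Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Jeyakumar and Lee proved that a robustly feasible uncertain convex problem in Banach spaces has robust strong duality under every linear perturbation exactly when a certain characteristic set is weak\* closed and convex. We extend this theorem to nonconvex characteristic sets. Fix a weak\* closed family $B$ of affine functions, bounded above at the origin, whose slopes lie in a weak\* compact set $K$. We require only that the characteristic set and its closed convex hull contain the same translates of $B$. We prove that robust strong duality, with zero gap and dual attainment, then holds on a set of perturbations of $\mu$-measure at least the mass common to all translates of $\mu$ by $-K$. This is valid for every finite Radon measure $\mu$, and the case $B=\{0\}$ is the original theorem. The bound is best possible for every compact $K\subseteq\mathbb R^n$ and every positive log-concave density. For Gaussian perturbations, the failure probability is at most the Gaussian width of $K$, measured relative to the noise, in any dimension. We give applications to convex programs with a Slater point and constraint-wise Lipschitz uncertainty, and to support vector machines. In both cases the uncertainty sets are compact and need not be convex or connected.

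**Key words.** Robust optimization, conjugate duality, nonconvex uncertainty sets, random linear perturbations, Gaussian width, support vector machines.

**AMS subject classification.** 90C17, 90C25, 90C46, 60D05

## 1 Introduction

A dual solution certifies the optimal value of a minimization problem. When the data are uncertain, the simplest certificate consists of one realization of the data and one multiplier. This paper studies how often such a certificate exists when the uncertainty has no convex structure.

Throughout, $X$ and $Y$ are Banach spaces and $\mathcal U$ is a nonempty set. The functions $\phi_u:X\times Y\to\mathbb R\cup\{+\infty\}$, $u\in\mathcal U$, are proper, lower semicontinuous and convex. We put
$$p_u=\phi_u(\cdot,0),\qquad p=\sup_{u\in\mathcal U}p_u,$$
and assume that $p$ is finite somewhere.

Given a linear perturbation $x^*\in X^*$, the **robust counterpart** minimizes $p-\langle x^*,\cdot\rangle$. The **optimistic counterpart** of the dual maximizes $-\phi_u^*(x^*,y^*)$ over $(u,y^*)$. **Robust strong duality** holds at $x^*$ if
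$$\inf_{x\in X}\sup_{u\in\mathcal U}\{\phi_u(x,0)-\langle x^*,x\rangle\}=\max_{u\in\mathcal U}\max_{y^*\in Y^*}\{-\phi_u^*(x^*,y^*)\},\tag{1.1}$$
where the common value $-\infty$ is allowed. Let $\mathcal G$ be the set of all such $x^*$. Define the characteristic set $\Lambda$ by
$$\Lambda_u=\mathrm{Pr}_{X^*\times\mathbb R}(\operatorname{epi}\phi_u^*),\qquad \Lambda=\bigcup_{u\in\mathcal U}\Lambda_u .$$
Li, Jeyakumar and Lee [9, Theorems 3.2 and 3.3] proved that $\mathcal G=X^*$ if and only if
$$\Lambda=\overline{\mathrm{co}}\,\Lambda,\tag{1.2}$$
with closure in the weak\* topology.

Convexity of $\Lambda$ is easily lost. It fails for $\phi_u(x,y)=x^2/2+ux$ with the two scenarios $u=\pm\varepsilon$, although $\mathcal G=\mathbb R\setminus(-\varepsilon,\varepsilon)$ is nearly everything. We replace (1.2) by the **translate condition**
$$(z,s)+B\subseteq\overline{\mathrm{co}}\,\Lambda\ \Longrightarrow\ (z,s)+B\subseteq\Lambda\qquad\text{for all }(z,s)\in X^*\times\mathbb R.\tag{1.3}$$
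Here $K\subseteq X^*$ is weak\* compact and $B$ is a *test set over $K$*, meaning a nonempty weak\* closed subset of $K\times[r_0,+\infty)$ for some $r_0\in\mathbb R$. Condition (1.2) implies (1.3) for every $B$, and the two coincide for $B=\{(0,0)\}$.

Our main theorem shows that (1.3) implies
$$\mu(\mathcal G)\ge\Omega_\mu(K)\tag{1.4}$$
for every finite Radon measure $\mu$ on $X^*$. The *overlap* $\Omega_\mu(K)$ is defined in Section 2 and depends only on $\mu$ and $K$. For a positive log-concave density $\rho$ on $\mathbb R^n$ it equals
$$\int\min_{a\in K}\rho(z+a)\,dz,$$
and we prove that this is the exact worst case of $\mu(\mathcal G)$ under (1.3). For Gaussian noise with covariance $\sigma^2I$, the failure probability is at most $w(K)/\sigma$, where $w$ is the Gaussian width. These statements concern the perturbed problems. Without (1.2), duality can fail at a prescribed $x^*$, as the example above shows.

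The identity (1.1) originates with Beck and Ben-Tal [2]. Further regularity conditions appear in [4, 6, 7], and [17] develops the principle for convex uncertainty sets that may be unbounded. The most general characterizations we know are those of Dinh, Goberna, López and Volle [5]. They require no convexity and express (1.1) through formulas for approximate minimizers and approximate subdifferentials, but they do not estimate the size of $\mathcal G$. Estimates of Shapley–Folkman type [1] bound a nonconvex duality gap without making it vanish. We know of no earlier bound of the form (1.4).

Several ideas in the proofs have precedents. Sliding a test object and measuring its contact points is the Alexandrov–Bakelman–Pucci method, as used in [13]. The injection in Lemma 3.1 resembles Ta-Shma's proof of the isolation lemma [14]. Friedlander, Kubal, Plan and Scott [8] use Gaussian measures of shifted normal cones to estimate the probability of exact regularization of linear programs. The overlap is a Doeblin coefficient [10].

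Section 2 collects preliminaries. Section 3 proves the main theorem and its sharpness. Section 4 treats Gaussian perturbations. Section 5 verifies (1.3) for composite problems and treats uncertain constraints. Section 6 applies the results to data classification. The appendix estimates the Gaussian overlap.

## 2 Preliminaries

Unless stated otherwise, $X^*$ carries the weak\* topology, and conjugates of functions on $X^*$ are functions on $X$. We write $t_+=\max\{t,0\}$. We use two standard facts from convex analysis [16].

- If $q\not\equiv+\infty$ has a continuous affine minorant, then $\operatorname{epi}q^{**}=\overline{\mathrm{co}}\operatorname{epi}q$.
- If $f_1,f_2:X\to\mathbb R$ are continuous and convex, then $\operatorname{dom}(f_1+f_2)^*=\operatorname{dom}f_1^*+\operatorname{dom}f_2^*$.

A *measure* on $X^*$ is always a finite nonnegative Borel measure that is Radon, that is, inner regular with respect to compact sets. A lower bound on the measure or probability of a set means that the set contains a Borel set satisfying the bound.

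A measure $\nu$ is *admissible* for $(\mu,K)$ if
$$\nu(E)\le\mu(E+a)\quad\text{for every Borel set }E\text{ and every }a\in K.\tag{2.1}$$
The overlap is
$$\Omega_\mu(K)=\sup\{\nu(X^*):\nu\text{ is admissible for }(\mu,K)\}.$$
In particular, $\Omega_\mu(\{0\})=\mu(X^*)$.

**Lemma 2.1.** (cf. [5, 9]) *We have $\overline{\mathrm{co}}\,\Lambda=\operatorname{epi}p^*$ and $\overline{\Lambda_u}=\operatorname{epi}p_u^*$. Moreover, $x^*\in\mathcal G$ if and only if $p^*(x^*)=+\infty$ or $(x^*,p^*(x^*))\in\Lambda$.*

*Proof.* Let $q(x^*)=\inf_{u,y^*}\phi_u^*(x^*,y^*)$. Then $\emptyset\ne\Lambda\subseteq\operatorname{epi}q\subseteq\overline\Lambda$ and
$$q^*(x)=\sup_u\phi_u^{**}(x,0)=p(x).$$
Since $p$ is finite somewhere, $q$ has a continuous affine minorant. This gives the first identity. The second is the case $\mathcal U=\{u\}$, because $\Lambda_u$ is convex. The last assertion holds because the left side of (1.1) is $-p^*(x^*)$ and $p^*\le q$. □

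**Lemma 2.2.** *Let $\nu$ be a measure on $X^*$. Let $\psi$ be the supremum of an upward directed family of continuous real functions on $X^*$. Then some increasing sequence in the family converges to $\psi$ $\nu$-almost everywhere.*

*Proof.* Denote the family by $(\psi_\iota)$ and fix a rational $c$. Every compact subset of $\{\psi>c\}$ lies in a single set $\{\psi_\iota>c\}$. By inner regularity, countably many of these sets cover $\{\psi>c\}$ up to a null set. Collect the corresponding functions for all rational $c$. By directedness, there is an increasing sequence in the family that eventually dominates each of them. □

## 3 Robust Conjugate Duality under the Translate Condition

We begin with a finite statement. Lower a finite configuration onto the graph of a convex function until it touches. With a fixed rule for ties, different horizontal positions produce different contact points.

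**Lemma 3.1.** *Let $f:X^*\to\mathbb R$ be continuous and convex, and let $(a_1,r_1),\dots,(a_l,r_l)\in X^*\times\mathbb R$. Let $Z_j$ be the set of $z$ for which $j$ is the smallest index maximizing $f(z+a_j)-r_j$. Then the sets $Z_j$ form a Borel partition of $X^*$, and the sets $Z_j+a_j$ are pairwise disjoint.*

*Proof.* The first assertion is clear. Suppose that $\eta=z+a_i=z'+a_j$ with $z\in Z_i$, $z'\in Z_j$ and $i<j$. Put $d=a_j-a_i$. The definitions of $Z_i$ and $Z_j$ give
$$f(\eta)-r_i\ge f(\eta+d)-r_j,\qquad f(\eta)-r_j>f(\eta-d)-r_i .$$
Adding these gives $2f(\eta)>f(\eta+d)+f(\eta-d)$, which contradicts convexity. □

Each test set $B$ defines a real-valued convex function
$$h_B(x)=\sup_{(a,r)\in B}\{\langle a,x\rangle-r\}.$$

**Theorem 3.1.** (Main theorem) *Let each $\phi_u$ be proper, lower semicontinuous and convex, and let $p$ be finite somewhere. Let $K\subseteq X^*$ be weak\* compact and let $B$ be a test set over $K$. Consider the following statements.*

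(1) *The translate condition (1.3) holds.*

(2) *For every $x^*\in X^*$ and every $(a,r)\in B$, there are $u\in\mathcal U$ and $y^*\in Y^*$ with*
$$\inf_{x\in X}\{p(x)-h_B(x)-\langle x^*,x\rangle\}\le r-\phi_u^*(x^*+a,y^*).$$

(3) *For every finite Radon measure $\mu$ on $X^*$, we have $\mu(\mathcal G)\ge\Omega_\mu(K)$.*

*Then $(1)\Leftrightarrow(2)\Rightarrow(3)$. If $K=\{0\}$ and $B=\{(0,0)\}$, all three statements are equivalent.*

*Proof.* Define
$$\psi(z)=\sup_{(a,r)\in B}\{p^*(z+a)-r\}=\sup_{x\in X}\{\langle z,x\rangle+h_B(x)-p(x)\}.\tag{3.1}$$
The equality is an interchange of suprema, as in Toland's duality [15]. The function $\psi$ is lower semicontinuous and has a continuous affine minorant. By Lemma 2.1, $(z,s)+B\subseteq\overline{\mathrm{co}}\,\Lambda$ if and only if $s\ge\psi(z)$. Hence (1) says that
$$\Lambda':=\operatorname{epi}\psi+B\subseteq\Lambda.\tag{3.2}$$

[(1) ⇔ (2)] The inequality in (2) reads $\phi_u^*(x^*+a,y^*)\le\psi(x^*)+r$. It is automatic when $\psi(x^*)=+\infty$. Otherwise it holds for some $(u,y^*)$ exactly when $(x^*+a,\psi(x^*)+r)\in\Lambda$. Since $\Lambda$ is stable under increasing the last coordinate, (2) is equivalent to (3.2).

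[(1) ⇒ (3)] We proceed in three steps.

*Step 1: a Borel subset of $\mathcal G$.* We first show that $\Lambda'$ is closed. Consider a convergent net $(z_\iota,s_\iota)+(a_\iota,r_\iota)$ with $(z_\iota,s_\iota)\in\operatorname{epi}\psi$ and $(a_\iota,r_\iota)\in B$. Along a subnet, $a_\iota$ converges in $K$, and hence $z_\iota$ converges.

The affine minorant of $\psi$ shows that $s_\iota$ is eventually bounded below. Also $r_\iota\ge r_0$, and $s_\iota+r_\iota$ converges. Thus $s_\iota$ and $r_\iota$ are eventually bounded, and both converge along a further subnet. Since $\operatorname{epi}\psi$ and $B$ are closed, the limit belongs to $\Lambda'$.

It follows that $\Lambda'$ is the epigraph of a lower semicontinuous function $\chi$, possibly identically $+\infty$. It satisfies
$$\chi\ge p^*,\qquad \chi(z+a)\le\psi(z)+r\quad\text{for all }z\in X^*,\ (a,r)\in B.\tag{3.3}$$
By (3.2) and Lemma 2.1, the Borel set $\mathcal G_0=\{\chi=p^*\}$ is contained in $\mathcal G$. As $\varepsilon\downarrow0$, the Borel sets
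$$\mathcal G_\varepsilon=\{\chi\le p^*+\varepsilon\}\cup\{p^*\ge r_0+1/\varepsilon\}$$
decrease to $\mathcal G_0$. It therefore suffices to prove $\mu(\mathcal G_\varepsilon)\ge\nu(X^*)$ for each $\varepsilon>0$ and each admissible $\nu$. Fix both.

*Step 2: finite approximation.* For nonempty finite sets $S\subseteq\operatorname{dom}p$ and $F\subseteq B$, put
$$f_S(\eta)=\max_{x\in S}\{\langle\eta,x\rangle-p(x)\},\qquad \psi_{S,F}(z)=\max_{(a,r)\in F}\{f_S(z+a)-r\}.$$
Each $f_S$ is continuous and convex, and $f_S\le p^*$. The continuous functions $\psi_{S,F}$ form an upward directed family with supremum $\psi$. Lemma 2.2 gives a sequence $\psi_k=\psi_{S_k,F_k}$ increasing to $\psi$ $\nu$-almost everywhere. Hence the Borel sets
$$W_k=\{\psi\le\psi_k+\varepsilon\}\cup\{\psi_k\ge1/\varepsilon\}$$
satisfy $\nu(W_k)\to\nu(X^*)$.

*Step 3: moving the mass into $\mathcal G_\varepsilon$.* Fix $k$ and enumerate $F_k$ as $(a_j,r_j)$, $j=1,\dots,l$. Let $(Z_j)$ be the partition of Lemma 3.1 for $f=f_{S_k}$. Take $z\in Z_j\cap W_k$ and put $\eta=z+a_j$. Then
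$$p^*(\eta)\ge f_{S_k}(\eta)=\psi_k(z)+r_j.$$
If $\psi(z)\le\psi_k(z)+\varepsilon$, then (3.3) gives $\chi(\eta)\le p^*(\eta)+\varepsilon$. If $\psi_k(z)\ge1/\varepsilon$, then $p^*(\eta)\ge r_0+1/\varepsilon$. In both cases $\eta\in\mathcal G_\varepsilon$.

By Lemma 3.1, the sets $(Z_j\cap W_k)+a_j$ are thus pairwise disjoint subsets of $\mathcal G_\varepsilon$. Using (2.1), we obtain
$$\mu(\mathcal G_\varepsilon)\ge\sum_j\mu\big((Z_j\cap W_k)+a_j\big)\ge\sum_j\nu(Z_j\cap W_k)=\nu(W_k).$$
Letting $k\to\infty$ proves (3).

Finally, let $K=\{0\}$ and $B=\{(0,0)\}$. Applying (3) to Dirac measures gives $\mathcal G=X^*$, which is (2). □

In the last case, (1) is (1.2) and (2) is robust strong duality under every linear perturbation. So Theorem 3.1 contains Theorems 3.2 and 3.3 of [9]. We do not claim that (3) implies (1) for general $B$.

**Corollary 3.1.** *Let $X=\mathbb R^n$, and suppose that (1.3) holds for a test set over $K$. Then*
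$$\operatorname{vol}\big(\mathcal G\cap(S+K)\big)\ge\operatorname{vol}(S)$$
*for every compact $S\subseteq\mathbb R^n$. If $K$ lies in a ball of radius $R$, then $\mathcal G$ occupies at least the fraction $(1-R/t)^n$ of every ball of radius $t>R$.*

*Proof.* Let $\mu$ and $\nu$ be Lebesgue measure restricted to $S+K$ and to $S$, respectively. Then (2.1) holds, and Theorem 3.1 applies. For the second assertion, choose a ball $S$ of radius $t-R$ such that $S+K$ lies in the given ball. □

### Sharpness of the bound

The bound cannot be improved, even for unconstrained problems with finitely many scenarios for a linear cost.

**Theorem 3.2.** *Let $X=\mathbb R^n$, and let $\mu$ have a probability density $\rho=e^{-V}$, where $V:\mathbb R^n\to\mathbb R$ is convex. For every nonempty compact $K\subseteq\mathbb R^n$,*
$$\inf\mu(\mathcal G)=\Omega_\mu(K)=\int_{\mathbb R^n}\min_{a\in K}\rho(z+a)\,dz,$$
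*where the infimum is over all problems satisfying (1.3) for some test set over $K$. If $K$ is finite and $V$ is strictly convex, the infimum is attained by a problem of the form $\phi_u(x,y)=f(x)+\langle u,x\rangle$ with $\mathcal U=K$.*

*Proof.* Denote the integral by $I(K)$. Its integrand is the density of an admissible measure. Theorem 3.1 therefore gives
$$I(K)\le\Omega_\mu(K)\le\inf\mu(\mathcal G).$$

For the reverse inequality, take a nonempty finite set $F\subseteq K$ and a strictly convex function $W:\mathbb R^n\to\mathbb R$. Put
$$\psi=\max_{a\in F}W(\cdot+a),\qquad f=\psi^*,\qquad \phi_u(x,y)=f(x)+\langle u,x\rangle,$$
with $\mathcal U=F$ and $Y=\{0\}$. For $B=F\times\{0\}$ we have $p=f+h_B$ and $\Lambda=\operatorname{epi}\psi+B$. Thus $\psi$ is the function in (3.1), and (3.2) holds. Also $p^*\le\psi(\cdot-u)$ for every $u\in F$, so $p^*$ is finite.

Let $O_u$ be the open set of $z$ for which $u$ is the unique maximizer of $W(z+a)$ over $a\in F$. For $a\ne a'$, strict convexity shows that each line parallel to $a-a'$ contains at most one solution of $W(z+a)=W(z+a')$. Hence the complement $N$ of $\bigcup_uO_u$ is Lebesgue null.

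Let $\eta\in\mathcal G$. Then $\eta=z+u$ for some $u\in F$ with $p^*(\eta)=\psi(z)$. We claim that $z\in O_u\cup N$. Suppose instead that $z\in O_a$ with $a\ne u$, and choose $x\in\partial p^*(\eta)$. Since $p^*\le\psi(\cdot-u)$ with equality at $\eta$, we have $x\in\partial\psi(z)=\partial W(z+a)$. Therefore
$$\langle u-a,x\rangle\le W(z+u)-W(z+a)<0.$$
On the other hand,
$$\langle a-u,x\rangle\le p^*(z+a)-p^*(\eta)\le\psi(z)-\psi(z)=0.$$
This contradiction proves the claim. Consequently
$$\mu(\mathcal G)\le\sum_{u\in F}\int_{O_u}\rho(z+u)\,dz.\tag{3.4}$$

If $V$ is strictly convex, take $W=V$. The right side of (3.4) is then $I(F)$, and the choice $F=K$ proves the last assertion.

In general, take $W=V+\varepsilon\|\cdot\|^2$. On $O_u$ we then have
$$\rho(z+u)\le e^{\varepsilon\|z+u\|^2}\min_{a\in F}\rho(z+a).$$
The integrand in (3.4) is dominated by $\sum_{a\in F}\rho(\cdot+a)$. So the right side of (3.4) tends to $I(F)$ as $\varepsilon\downarrow0$. Finally, $I(F)$ decreases to $I(K)$ as $F$ increases to a countable dense subset of $K$. □

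The next example shows that (1.3) cannot be replaced by closeness of $\Lambda$ to its convex hull.

**Example 3.1.** Let $X=\mathbb R$, $Y=\{0\}$, $\mathcal U=\varepsilon\mathbb Z$ and $\phi_u(x,y)=ux-u^2/2$. Then
$$\Lambda=\bigcup_{u\in\varepsilon\mathbb Z}\{u\}\times[u^2/2,+\infty).$$
This set is closed and lies within Hausdorff distance $\varepsilon$ of its convex hull. Nevertheless, $\mathcal G=\varepsilon\mathbb Z$ is Lebesgue null.

## 4 Robust Duality under Gaussian Perturbations

In this section we make the bound explicit for Gaussian noise. Let $\gamma=(\gamma_k)$ be a finite or infinite sequence of independent standard normal variables. Let
$$\xi=\bar x^*+\sum_k\gamma_ke_k^*,\tag{4.1}$$
where $\bar x^*,e_k^*\in X^*$ and the series converges in norm almost surely. The law of $\xi$ is Radon, and $Tb=\sum_kb_ke_k^*$ defines a bounded operator $T:\ell_2\to X^*$; see [3].

For a nonempty norm compact set $A\subseteq\ell_2$, put $R(A)=\max_{b\in A}\|b\|$ and
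$$w(A)=\mathbb E\sup_{b\in A}\langle\gamma,b\rangle,\qquad \Theta(A)=\mathbb E\exp\Big(-\sup_{b\in A}\big\{\langle\gamma,b\rangle+\tfrac12\|b\|^2\big\}\Big).$$
The random suprema are taken over a countable dense subset of $A$. The Gaussian width $w$ is translation invariant, positively homogeneous, and additive under Minkowski sums.

**Theorem 4.1.** *Let $\xi$ be given by (4.1), and let $A\subseteq\ell_2$ be nonempty and compact. If (1.3) holds for a test set over $T(A)$, then*
$$\mathbb P(\xi\in\mathcal G)\ \ge\ \Theta(A)\ \ge\ \max\Big\{1-w(A),\ e^{-w(A)-R(A)^2/2}\Big\}.$$

*Proof.* Let $\mu$ be the law of $\xi$, and let $M$ be the supremum in the definition of $\Theta(A)$. Define $\nu(E)=\mathbb E[1_E(\xi)e^{-M}]$.

Fix $b\in A$. Approximating $b$ from the dense subset shows that $M\ge\langle\gamma,b\rangle+\|b\|^2/2$ almost surely. The Cameron–Martin formula [3] states that
$$\mathbb E\big[H(\gamma+b)\,e^{-\langle\gamma,b\rangle-\|b\|^2/2}\big]=\mathbb EH(\gamma)$$
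for every measurable $H\ge0$. Hence
$$\nu(E)\le\mathbb E\big[1_{E+Tb}(\xi+Tb)\,e^{-\langle\gamma,b\rangle-\|b\|^2/2}\big]=\mu(E+Tb).$$
So $\nu$ is a finite Radon measure that is admissible for $(\mu,T(A))$. Its mass is $\Theta(A)$, and Theorem 3.1 gives the first inequality. The second is Proposition A.1. □

For $X=\mathbb R^n$ and $\xi=\bar x^*+\sigma\gamma$, we take $A=K/\sigma$. By Theorem 3.2, the worst-case probability of robust strong duality is then exactly $\Theta(A)$. By Proposition A.1, it lies between $e^{-w(A)-R(A)^2/2}$ and $e^{-w(A)}$.

Equality also occurs in infinite dimensions.

**Example 4.1.** Let $X=\ell_2$ with unit vectors $e_k$. Take $Y=\{0\}$, $\bar x^*=0$ and $e_k^*=2^{-k}e_k$. For a nonnegative sequence $(\varepsilon_k)\in\ell_2$, let
$$A=\prod_k\{-\varepsilon_k,\varepsilon_k\},\qquad \mathcal U=T(A),\qquad \phi_u(x,y)=\tfrac12\|x\|^2+\langle u,x\rangle .$$
Then (3.2) holds with $B=\mathcal U\times\{0\}$ and $\psi=\frac12\|\cdot\|^2$. At $x^*=\xi$, the two sides of (1.1) are
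$$-\tfrac12\sum_k4^{-k}(|\gamma_k|-\varepsilon_k)_+^2\qquad\text{and}\qquad-\tfrac12\sum_k4^{-k}(|\gamma_k|-\varepsilon_k)^2 .$$
Therefore
$$\mathbb P(\xi\in\mathcal G)=\prod_k\mathbb P(|\gamma_k|\ge\varepsilon_k)=\prod_k\mathbb E\,e^{-\varepsilon_k|\gamma_k|-\varepsilon_k^2/2}=\Theta(A).$$
This probability is zero exactly when $w(A)=\sqrt{2/\pi}\sum_k\varepsilon_k$ is infinite. That can happen with arbitrarily small $R(A)$, so no positive lower bound depends on the radius alone.

## 5 Convex Programs under Nonconvex Uncertainty

We first give a primal criterion for (1.3). It compares the amount by which a scenario falls short of the worst case with the same amount in a model with bounded slopes.

**Proposition 5.1.** *Let $K\subseteq X^*$ be weak\* compact. Let $h_u:X\to\mathbb R$, $u\in\mathcal U$, be continuous convex functions with $\operatorname{dom}h_u^*\subseteq K$. Suppose that $h=\sup_uh_u$ is finite and that*
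$$p\le p_u+h-h_u\quad\text{for all }u\in\mathcal U.\tag{5.1}$$
*Assume also one of the following.*

(a) *$\Lambda$ is weak\* closed.*

(b) *Each $\Lambda_u$ is weak\* closed, $\mathcal U$ is a compact space, and $u\mapsto h_u(x)$ is upper semicontinuous for every $x$.*

*Then (1.3) holds for a test set over $K$.*

*Proof.* The set $B_0=\bigcup_u\operatorname{epi}h_u^*$ lies in $K\times[-h(0),+\infty)$. Its closure $B$ is thus a test set over $K$, and $h_B=h$.

Suppose that $(z,s)+B\subseteq\operatorname{epi}p^*$. Then $\langle z,\cdot\rangle-s+h\le p$. By (5.1), we get $\langle z,\cdot\rangle-s+h_u\le p_u$ for every $u$. Lemma 2.1 now gives
$$(z,s)+\operatorname{epi}h_u^*\subseteq\operatorname{epi}p_u^*=\overline{\Lambda_u}.$$
In case (a), take the union over $u$ and then the closure.

In case (b), it suffices to show that $B_0$ is closed. It is the projection, along the compact factor $\mathcal U$, of the closed set
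$$\{(u,a,r):\langle a,x\rangle-h_u(x)\le r\text{ for all }x\in X\}.$$
Such a projection is closed. □

We apply this under the following assumption of constraint-wise uncertainty.

**(U)** $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_m$, where each $\mathcal U_i$ is a nonempty compact space. Each $c_i:X\times\mathcal U_i\to\mathbb R$ is continuous and convex in $x$ and upper semicontinuous in $u_i$. There are weak\* compact sets $K_i$ with $\operatorname{dom}c_i(\cdot,u_i)^*\subseteq K_i$ for all $u_i\in\mathcal U_i$.

For example, (U) holds for $c_i(x,u_i)=\langle a_i(u_i),x\rangle-\beta_i(u_i)$ with continuous coefficients and $K_i=a_i(\mathcal U_i)$. The sets $\mathcal U_i$ may be finite, and no concavity in $u_i$ is assumed. We write $\bar c_i(x)=\max_{u_i}c_i(x,u_i)$.

**Theorem 5.1.** *Assume (U) and let $L>0$. Let $\Phi:X\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with*
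$$\Phi(x,y')\le\Phi(x,y)+L\sum_i(y_i'-y_i)_+\quad\text{for all }x,y,y'.\tag{5.2}$$
*Define*
$$\phi_u(x,y)=\Phi\big(x,\ y_1+c_1(x,u_1),\dots,y_m+c_m(x,u_m)\big).$$
*Then (1.3) holds for a test set over $K=L\sum_iK_i$, and so $\mu(\mathcal G)\ge\Omega_\mu(K)$ for every measure $\mu$. If $\xi$ is given by (4.1) and $K_i=T(A_i)$ with $A_i\subseteq\ell_2$ compact, then*
$$\mathbb P(\xi\in\mathcal G)\ge1-L\sum_iw(A_i).$$

*Proof.* By (5.2), each $\Phi(x,\cdot)$ is nondecreasing, and it is either identically $+\infty$ or finite and Lipschitz. Hence each $\phi_u$ is proper, lower semicontinuous and convex. Moreover, $p(x)=\Phi(x,\bar c_1(x),\dots,\bar c_m(x))$ is finite somewhere.

Put $h_u=L\sum_ic_i(\cdot,u_i)$. Then $\operatorname{dom}h_u^*\subseteq K$. Since $\mathcal U$ is a product, $h=L\sum_i\bar c_i$. So (5.2) gives (5.1).

It remains to check that each $\Lambda_u$ is closed. Suppose that $p_u^*(x^*)<+\infty$, and consider the convex function
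$$v(y)=\inf_x\{\phi_u(x,y)-\langle x^*,x\rangle\}.$$
It is finite at $0$, and by (5.2) it is finite on $\mathbb R^m$. For $y^*\in\partial v(0)$ we have
$$\phi_u^*(x^*,y^*)=v^*(y^*)=-v(0)=p_u^*(x^*).$$
Thus $\Lambda_u=\operatorname{epi}p_u^*$. The conclusions follow from Proposition 5.1(b) and Theorems 3.1 and 4.1. □

We next consider hard constraints. Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Let $g_1,\dots,g_m:X\to\mathbb R$ be continuous and convex. Robust strong duality for the constraints $g_i(x)+c_i(x,u_i)\le0$ reads
$$\begin{aligned}&\inf\{f(x)-\langle x^*,x\rangle:\ g_i(x)+\bar c_i(x)\le0,\ i=1,\dots,m\}\\&\qquad=\max_{u\in\mathcal U}\ \max_{\lambda\in\mathbb R^m_+}\ \inf_{x\in X}\Big\{f(x)-\langle x^*,x\rangle+\sum_i\lambda_i\big(g_i(x)+c_i(x,u_i)\big)\Big\}.\end{aligned}\tag{5.3}$$

**Theorem 5.2.** *Assume (U). Suppose that $x_0\in\operatorname{dom}f$ and $\delta>0$ satisfy $g_i(x_0)+\bar c_i(x_0)\le-\delta$ for all $i$. Put*
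$$D(x^*)=f(x_0)+f^*(x^*)-\langle x^*,x_0\rangle\ge0 .$$
*For every measure $\mu$ and every $L>0$, the set of $x^*$ satisfying (5.3) has measure at least*
$$\Omega_\mu\Big(L\sum_iK_i\Big)-\mu\{D>L\delta\}.$$
*Suppose further that $\xi$ is given by (4.1), that $K_i=T(A_i)$ with $A_i$ compact and of finite width, and that $\mathbb ED(\xi)<\infty$. Then (5.3) holds at $x^*=\xi$ with probability at least*
$$1-2\Big(\delta^{-1}\,\mathbb ED(\xi)\sum_iw(A_i)\Big)^{1/2}.$$

*Proof.* Apply Theorem 5.1 to
$$\Phi(x,y)=f(x)+L\sum_i(g_i(x)+y_i)_+ .$$
We show that (5.3) holds whenever $D(x^*)\le L\delta$ and this penalized problem has robust strong duality at $x^*$.

Put $J=f-\langle x^*,\cdot\rangle$ and $G=\sum_i(g_i+\bar c_i)_+$. Let $v$ be the left side of (5.3). It is finite because $x_0$ is feasible and $f^*(x^*)<+\infty$.

For $x\in\operatorname{dom}f$, let $\tau=G(x)/(G(x)+\delta)$. By convexity, $(1-\tau)x+\tau x_0$ is robustly feasible. Therefore
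$$v\le J(x)+\tau\big(J(x_0)-J(x)\big)\le J(x)+\tau D(x^*)\le J(x)+LG(x).$$
So the penalized robust problem has value $v$. Its robust strong duality provides $u\in\mathcal U$ with
$$J(x)+L\sum_i\big(g_i(x)+c_i(x,u_i)\big)_+\ge v\quad\text{for all }x.$$
The constrained problem for this single scenario thus has value at least $v$, and $x_0$ is a Slater point for it. The Lagrange multiplier theorem gives $\lambda\in\mathbb R^m_+$ with dual value at least $v$. Weak duality now yields (5.3), which proves the first bound.

In the Gaussian case, Theorem 5.1 and Markov's inequality bound the failure probability by
$$L\sum_iw(A_i)+\frac{\mathbb ED(\xi)}{L\delta}.$$
Taking the infimum over $L>0$ completes the proof. □

**Remark 5.1.** The product structure in (U) cannot be dropped. Take $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, with constraints $x_1\le u$ and $x_2\le-u$ sharing one parameter $u\in\{-\varepsilon,\varepsilon\}$. If $x^*\ge0$, the robust solution is $(-\varepsilon,-\varepsilon)$, and each single scenario has a strictly smaller value. For standard Gaussian $x^*$, duality therefore fails with probability at least $1/4$, however small $\varepsilon>0$ is.

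## 6 Robust Duality for Data Classification

Consider $m$ data points $v_i\in\mathbb R^n$ with labels $s_i\in\{-1,1\}$. Each $v_i$ is known only to lie in a set $\mathcal V_i$. Robust duality for polytopes $\mathcal V_i$ is treated in [9, Section 6]. We allow arbitrary compact sets, such as finite lists of candidate measurements. A dual solution then uses one actual candidate for each data point.

**Theorem 6.1.** *Let $\mathcal V_1,\dots,\mathcal V_m\subseteq\mathbb R^n$ be nonempty and compact, and let $\varphi:\mathbb R^n\to\mathbb R$ be convex. Let $\xi\sim N(0,\sigma^2I)$ with $\sigma>0$. With probability at least $1-\sigma^{-1}\sum_iw(\mathcal V_i)$,*
$$\begin{aligned}&\inf_{(x,\alpha)\in\mathbb R^n\times\mathbb R}\Big\{\varphi(x)-\langle\xi,x\rangle+\sum_i\max_{v_i\in\mathcal V_i}\big(1-s_i(\langle v_i,x\rangle-\alpha)\big)_+\Big\}\\&\quad=\max\Big\{\sum_i\lambda_i-\varphi^*\Big(\xi+\sum_i\lambda_is_iv_i\Big):\ v_i\in\mathcal V_i,\ \lambda\in[0,1]^m,\ \sum_i\lambda_is_i=0\Big\}.\end{aligned}$$

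*Proof.* Apply Theorem 5.1 on $X=\mathbb R^n\times\mathbb R$, with $L=1$, perturbation $(\xi,0)$, and
$$\Phi((x,\alpha),y)=\varphi(x)+\sum_i(1+s_i\alpha+y_i)_+,\qquad c_i((x,\alpha),v_i)=-s_i\langle v_i,x\rangle .$$
Here $Tb=(\sigma b,0)$ and $A_i=-s_i\mathcal V_i/\sigma$, so $w(A_i)=w(\mathcal V_i)/\sigma$.

Maximizing first over $y$ and then over $(x,\alpha)$ gives
$$-\phi_v^*((\xi,0),\lambda)=\sum_i\lambda_i-\varphi^*\Big(\xi+\sum_i\lambda_is_iv_i\Big)$$
when $\lambda\in[0,1]^m$ and $\sum_i\lambda_is_i=0$. For all other $\lambda$ the value is $-\infty$. The stated identity is therefore (1.1). □

If each $\mathcal V_i$ consists of at most $N$ points in a ball of radius $\varepsilon$, then $w(\mathcal V_i)\le\varepsilon\sqrt{2\log N}$. The failure probability is then at most $m\varepsilon\sqrt{2\log N}/\sigma$, independently of the number of features and of the regularizer.

## Appendix: Estimates for the Gaussian Overlap

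The upper bound below is an analogue of McMullen's inequality for the Wills functional [11].

**Proposition A.1.** *For every nonempty compact $A\subseteq\ell_2$,*
$$\max\Big\{1-w(A),\ e^{-w(A)-R(A)^2/2}\Big\}\le\Theta(A)\le e^{-w(A)}.$$

*Proof.* Along finite sets increasing to a dense subset of $A$, the quantities $\Theta$, $w$ and $R$ converge to their values at $A$. We may therefore assume that $A=\{b_1,\dots,b_l\}\subseteq\mathbb R^n$, with the $b_j$ distinct. The exponential lower bound is Jensen's inequality.

Let $\rho$ be the standard Gaussian density. For $t\ge0$, put
$$\theta(t)=\Theta(tA)=\int\min_j\rho(z+tb_j)\,dz .$$
On bounded intervals, the integrand is Lipschitz in $t$ with a constant that is integrable in $z$. Hence $\theta$ is locally Lipschitz, with $\theta(0)=1$ and $\theta'(0+)=-w(A)$.

The integrand is jointly log-concave in $(z,t)$. Marginals of log-concave functions are log-concave by Prékopa's theorem [12]. So $\log\theta$ is concave, which gives $\theta(1)\le e^{-w(A)}$.

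For the remaining bound, translate $A$ so that $0\in A$. This changes neither $\theta$ nor $w(A)$. Fix $t>0$, and let $(Z_j)$ be the partition of Lemma 3.1 for $f=\|\cdot\|^2$, $a_j=tb_j$ and $r_j=0$. On $Z_j$, the minimum defining $\theta(t)$ is attained at $j$. The minimizing index is unique outside finitely many hyperplanes. Differentiation under the integral gives
$$-\theta'(t)=\sum_j\int_{Z_j+tb_j}\langle\eta,b_j\rangle\rho(\eta)\,d\eta\le\int\max_j\langle\eta,b_j\rangle\,\rho(\eta)\,d\eta=w(A).$$
The inequality holds because the sets $Z_j+tb_j$ are disjoint and the maximum is nonnegative. Integrating over $(0,1)$ yields $\theta(1)\ge1-w(A)$. □
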